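\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mG}{\mathbb{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Bow}{\operatorname{Bow}}

\begin{document}
\title{The Horizon Cost of Sampling-Based Reachability: Escape Rates and Trajectory Splicing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the worst case, estimating a reachable set from independent trajectory endpoints takes a number of samples proportional to $e^{n\mu T}$, where $n$ is the dimension, $\mu$ a one-sided Lipschitz constant and $T$ the horizon. We determine what an individual system costs. The results cover every structurally stable $C^2$ system on a bounded trapping region, chaotic or not, and every regular initial set in general position. Up to a polynomial factor in $T$, the endpoint cloud needs $e^{\gamma_*T}$ samples to reach a fixed small Hausdorff error. The exponent $\gamma_*$ is an escape rate, that is, a sum of positive Lyapunov exponents minus an entropy, selected by the connections between invariant sets. The cost is bounded in $T$ exactly when the initial set avoids the basin boundaries. If no repeller is accessible, as in every volume-contracting system, no estimator based on endpoints has a smaller exponent. We then show that the exponential cost comes from discarding intermediate states. A model-free estimator that splices short independent trajectories needs only polynomially many samples in $T$, and a number independent of $T$ when no invariant set of periodic type is accessible. For almost every dilation of a convex initial set, the bound is jointly polynomial in the horizon and the inverse accuracy.
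\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{imulation} is often the only practical way to learn which states a nonlinear system can reach. A sampling-based method draws initial states from a set $S_0$, integrates each up to time $T$, and forms an estimate of the reachable set $S_T$ from the endpoints. Guarantees are available for the probability mass left uncovered \cite{devonport} and for the distance to the convex hull of $S_T$ \cite{lew20,lew22,lew23}.

The closest work is that of Liu, Tabbara, Sibai and Mallada \cite{liuconf,liu}, who study the Hausdorff distance to $S_T$ itself. They prove that about $(e^{\mu T}/r)^n$ independent endpoints suffice for accuracy $r$, where $\mu$ is a one-sided Lipschitz constant, and that this order is minimax optimal. They conclude that exponential growth in the horizon is intrinsic to endpoint sampling of expanding systems. Among their open problems is a bound that sees more of the flow than its largest expansion rate.

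Two questions remain. The first is what a given system costs. The hard instances of \cite{liu} are uniform dilations, on a domain of radius proportional to $e^{\mu T}$, with initial sets that depend on $T$. They say little about a fixed system with bounded trajectories. For such a system, stretching makes endpoints sparse, but folding brings many pieces of $S_0$ back to the same place. The second question is whether a different use of the simulations can avoid the exponential cost. We answer both questions for structurally stable systems, those whose phase portrait survives small perturbations.

\paragraph{Contributions}
\begin{itemize}
\item \textbf{Exact exponent.} The endpoint cloud has sample complexity $e^{\gamma_*T}$ up to a polynomial factor (Theorem~\ref{thm:cloud}). Barring resonances between periods, $\gamma_*$ is a max--min of escape rates over a finite graph (Proposition~\ref{prop:formula}). It vanishes when $S_0$ lies in basins of attraction, however chaotic the attractors, and it is positive otherwise. We also identify the set that a smaller budget recovers (Corollary~\ref{cor:stair}).
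\item \textbf{Unavoidability for endpoints.} If no repeller is accessible, the exponent $\gamma_*$ is necessary for every estimator that sees only endpoints (Theorem~\ref{thm:lower}). The hard instances are the given one and finitely many arbitrarily small deformations of it, none of which depends on $T$.
\item \textbf{Polynomial complexity from trajectories.} Keeping the intermediate states of the same independent simulations reduces the sample complexity to a polynomial in $T$, and in many cases to a constant (Theorem~\ref{thm:splice}). The estimator uses no model, adaptivity or restarts, and each simulation has length $O(\log T)$.
\end{itemize}

Several ingredients are borrowed. The escape rate from one hyperbolic set was identified by Bowen and Ruelle \cite{br}; see also \cite{kg,young}. The spectral theory of correlations has been developed for Morse--Smale gradient flows \cite{dr} and for smooth structurally stable flows \cite{meddane,jt}. Hausdorff estimation calls for something different, namely two-sided bounds on the mass of the \emph{least} likely ball centered in $S_T$. We prove these directly, with a leafwise norm in the spirit of \cite{gl}. Joining recorded transitions into artificial trajectories is known in policy evaluation \cite{fonteneau}, and graphs of approximate transitions are classical in computational dynamics \cite{osipenko}. Our analysis of splicing rests on Pilyugin's shadowing theorem \cite{pilyugin}. The covering and two-point arguments that turn mass bounds into sample bounds are the usual ones, as in \cite{liu}.

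\paragraph{Notation}
We write $|A|$ for Lebesgue measure, $\cH^u$ for $u$-dimensional Hausdorff measure, $\cB_r(A)$ for the closed Euclidean $r$-neighborhood of $A$, and $d_H$ for Hausdorff distance. The positive constants $c,C$ may change from line to line. They never depend on $T$, $N$ or $\delta$.

\section{Preliminaries and Problem Statement}
Let $\varphi_t$ be the flow of $\dot x=F(x)$ on $\X\subset\mR^n$. Let $X_1,\dots,X_N$ be independent samples from a law $P_0$ on $S_0$. The endpoints $Y_l=\varphi_T(X_l)$ have law $P_T$, whose support is $S_T=\varphi_T(S_0)$. We seek an estimate $\widehat S$ with $d_H(\widehat S,S_T)\le r$ with probability at least $1-\delta$. The instance $(S_0,F,P_0)$ is fixed, and $T$ varies.

\begin{assumption}[Structural stability]\label{ass:F}
The domain $\X$ is the image of a closed ball under a $C^\infty$ diffeomorphism of $\mR^n$. The field $F$ is $C^2$ near $\X$ and points strictly inward on $\partial\X$. Its nonwandering set is the disjoint union of finitely many hyperbolic equilibria and a compact hyperbolic set in which periodic orbits are dense. Stable manifolds of nonwandering orbits are transverse to unstable manifolds of nonwandering orbits.
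\end{assumption}

The last two conditions are Axiom A and strong transversality. Together they characterize $C^1$ structural stability \cite{robinson,hayashi}. They hold on an open dense set of inward-pointing planar fields \cite{peixoto} and for generic gradient systems \cite{smale}. They allow multistability, limit cycles, hyperbolic chaotic attractors and fractal basin boundaries. We fix a one-sided Lipschitz constant $\mu\ge0$ of $F$, so that $\varphi_t$ is $e^{\mu t}$-Lipschitz on $\X$ for $t\ge0$.

\begin{assumption}[Initial law]\label{ass:S}
The set $S_0\subset\inte\X$ is compact, has null boundary, and is standard: $|\cB_s(x)\cap S_0|\ge\kappa|\cB_s(x)|$ for $x\in S_0$ and $s\le\lambda$, with $\kappa,\lambda>0$. The density of $P_0$ is bounded above and below by positive constants on $S_0$.
\end{assumption}

Apart from the upper bound on the density, these are the conditions on the initial law in \cite{liu}.

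We recall the structure that Assumption~\ref{ass:F} provides \cite{smale,fh}. The nonwandering set splits into \emph{basic sets} $\Lambda_1,\dots,\Lambda_m$. Each is compact, transitive and the largest invariant set in one of its neighborhoods. Let $W^{ss}(z)$ and $W^{uu}(z)$ consist of the points $x$ with $\|\varphi_tx-\varphi_tz\|\to0$ as $t\to+\infty$ and as $t\to-\infty$, respectively. The points that approach $\Lambda_i$ in forward and in backward time form the sets
\[
W^s(\Lambda_i)=\bigcup_{z\in\Lambda_i}W^{ss}(z),\qquad W^u(\Lambda_i)=\bigcup_{z\in\Lambda_i}W^{uu}(z).
\]
Every point of $\X$ lies in exactly one $W^s(\Lambda_i)$. We write $j\succeq i$ if $W^u(\Lambda_j)$ meets $W^s(\Lambda_i)$; this is a partial order. A \emph{repeller} is a basic set that is an attractor of the reversed flow.

On $\Lambda_i$ there is an invariant splitting $\mR^n=E^u\oplus E^{cs}$. The space $E^u$ is expanded and has dimension $u_i$. The space $E^{cs}$ is spanned by $F$ and the contracted directions. Put $J_t(z):=|\det(D\varphi_t(z)|_{E^u})|$.

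\begin{definition}[Escape rate]
The escape rate of $\Lambda_i$ is
\begin{equation}\label{eq:escape}
\gamma_i:=\min_\nu\Bigl\{\int\log J_1\,d\nu-h(\nu)\Bigr\},
\end{equation}
where $\nu$ ranges over the invariant probability measures on $\Lambda_i$ and $h(\nu)$ is the entropy of $\varphi_1$.
\end{definition}

The integral is the mean sum of the positive Lyapunov exponents. For an equilibrium, $\gamma_i$ is the sum of the positive real parts of the eigenvalues of $DF$. For a periodic orbit, it is the corresponding sum of Floquet exponents. One has $0\le\gamma_i\le u_i\mu$, with $\gamma_i=0$ exactly for attractors, and the basins of the attractors have full measure \cite{br}.

Since $S_T$ refers to one exact time, we must also keep track of phases. By \cite{bowen}, a basic set that is neither an equilibrium nor topologically mixing is of \emph{periodic type}. This means that there are a period $p_i>0$ and a continuous map $\theta_i:\Lambda_i\to\mG_i:=\mR/p_i\mathbb Z$ such that $\theta_i(\varphi_tz)=\theta_i(z)+t$ and $\varphi_{p_i}$ is topologically mixing on each level set of $\theta_i$. Periodic orbits are the main example. For the other basic sets, let $\mG_i$ be the trivial group and let $p_i>0$ be arbitrary. Define the asymptotic phases by $\theta_i^s:=\theta_i(z)$ on $W^{ss}(z)$ and $\theta_i^u:=\theta_i(z)$ on $W^{uu}(z)$. For $A\subseteq\X$ put
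\[
\Theta_i(A):=\theta_i^s\bigl(A\cap W^s(\Lambda_i)\bigr).
\]

\begin{definition}[Accessibility and general position]
The basic set $\Lambda_i$ is \emph{accessible}, written $i\in I$, if $W^s(\Lambda_i)$ meets $\inte S_0$. The set $S_0$ is in \emph{general position} if, for every $i$,
\begin{equation}\label{eq:gp}
\bigcap_{\eps>0}\overline{\Theta_i(\cB_\eps(S_0))}=\overline{\Theta_i(\inte S_0)}.
\end{equation}
\end{definition}

For trivial $\mG_i$, condition \eqref{eq:gp} says that $W^s(\Lambda_i)$ either enters the interior of $S_0$ or stays a positive distance away. Call $(S^\tau)_{0<\tau<1}$ an \emph{expanding family} if its members are sets as in Assumption~\ref{ass:S} and $\cB_{c(\tau'-\tau)}(S^\tau)\subseteq S^{\tau'}$ whenever $\tau<\tau'$. The dilations of a box, or of any convex body about an interior point, form such a family.

\begin{proposition}[General position is typical]\label{prop:gp}
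All but countably many members of an expanding family are in general position.
\end{proposition}
\begin{proof}See Appendix~\ref{app:end}.\end{proof}

From now on, Assumptions~\ref{ass:F} and~\ref{ass:S} hold and $S_0$ is in general position.

\section{Reachable Set Approximation over Long Horizons}\label{sec:main}
A long trajectory spends nearly all of its time close to basic sets. Waiting for a time $T$ near $\Lambda_i$ has probability about $e^{-\gamma_iT}$, and a trajectory that has waited there ends near $W^u(\Lambda_i)$. Each part of $S_T$ is therefore sampled at the rate of the cheapest waiting place that leads to it. We first make this precise and then draw the consequences for estimation.

\subsection{Local Mass Bounds}
The part of the unstable set of $\Lambda_i$ that is in phase with $S_0$ is
\[
\Gamma_i:=\{y\in W^u(\Lambda_i):\ \theta_i^u(y)\in\Theta_i(\inte S_0)\}.
\]
It is nonempty exactly when $i\in I$, and $\varphi_{p_i}\Gamma_i=\Gamma_i$. If $i\in I$ and $\Lambda_i$ is not of periodic type, then $\Gamma_i=W^u(\Lambda_i)$. Let $\Gamma$ be the union of all the $\Gamma_i$. Let $\Gamma_{\le s}$ and $\Gamma_{<s}$ be the unions over $\gamma_i\le s$ and over $\gamma_i<s$. Some attractor is accessible, so $\Gamma_{\le0}\ne\varnothing$.

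\begin{lemma}[Mass supplied by a basic set]\label{lem:mass}
For every $r>0$ there is $c>0$ such that, for all large $T$,
\[
P_T(\cB_r(y))\ge c\,e^{-\gamma_iT}\qquad\forall i\in I,\ y\in\varphi_T\Gamma_i .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:mass}.\end{proof}

\begin{lemma}[No other source of mass]\label{lem:leak}
(i) For every $r>0$ there is $\eps_r>0$ such that $\varphi_T(\cB_{\eps_r}(S_0))\subseteq\cB_r(\varphi_T\Gamma)$ for all large $T$.

(ii) For every $s>0$ there is $b=b(F,s)$ such that, for every $r>0$ and all large $T$,
\[
P_T\{y:\ d(y,\varphi_T\Gamma_{<s})>r\}\le T^be^{-sT}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:leak}.\end{proof}

In particular, the two lemmas give
\begin{equation}\label{eq:limit}
d_H(S_T,\varphi_T\Gamma)\to0\qquad(T\to\infty).
\end{equation}

\subsection{Sample Complexity Bounds for Endpoints}
Define the \emph{horizon exponent} of the instance by
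\begin{equation}\label{eq:gstar}
\gamma_*:=\min\{s\ge0:\ \Gamma\subseteq\overline{\Gamma_{\le s}}\}.
\end{equation}
It is one of the escape rates $\gamma_i$. Let $N_{\rm cl}(T,r,\delta)$ be the least $N$ for which the cloud $\{Y_1,\dots,Y_N\}$ is within Hausdorff distance $r$ of $S_T$ with probability at least $1-\delta$.

\begin{theorem}[Exact horizon exponent]\label{thm:cloud}
For every $r>0$ there is $C_r$ such that, for all $T\ge0$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:up}
N_{\rm cl}(T,r,\delta)\le C_r\,e^{\gamma_*T}\log\frac e\delta .
\end{equation}
If $\gamma_*>0$, there are $r_0>0$, $T_0$ and $b=b(F)$ such that, for all $r\le r_0$, $T\ge T_0$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:low}
N_{\rm cl}(T,r,\delta)\ge\tfrac12\,T^{-b}e^{\gamma_*T}\log\frac1\delta .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:end}.\end{proof}

\begin{proposition}[Computing the exponent]\label{prop:formula}
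(i) One has $\gamma_*=0$ if and only if $S_0$ is contained in the union of the basins of the attractors.

(ii) If no two accessible basic sets of periodic type have a rational ratio of periods, then
\begin{equation}\label{eq:maxmin}
\gamma_*=\max_{i\in I}\ \min_{j\in I,\ j\succeq i}\gamma_j .
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{app:end}.\end{proof}

Thus, at small accuracies, $N_{\rm cl}$ is either bounded in $T$ or exponential in $T$, and the basin boundaries decide which. A budget that is too small still produces a predictable set.

\begin{corollary}[What a given budget recovers]\label{cor:stair}
Let $s>0$ differ from every $\gamma_i$, and let $N=\lceil e^{sT}\rceil$. Then $d_H(\{Y_1,\dots,Y_N\},\varphi_T\Gamma_{\le s})\to0$ in probability as $T\to\infty$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:end}.\end{proof}

Between two consecutive escape rates, the budget can grow by an exponential factor with no visible change in the cloud, although part of $S_T$ may still be missing. Stability of the estimate under further sampling is therefore not a safe stopping rule.

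We next show that better processing of the endpoints does not help. A diffeomorphism $\psi$ of $\X$ defines the \emph{deformed instance} $(\psi S_0,\psi_*F,\psi_\#P_0)$, whose flow is $\psi\circ\varphi_t\circ\psi^{-1}$. If $\psi$ is smooth and equals the identity near $\partial\X$, this instance satisfies all our assumptions and has the same exponent $\gamma_*$.

\begin{theorem}[Lower bound for all endpoint estimators]\label{thm:lower}
Suppose that $\gamma_*>0$ and that no repeller is accessible. In every $C^\infty$ neighborhood of the identity there are volume-preserving diffeomorphisms $\psi_0=\mathrm{id},\psi_1,\dots,\psi_M$, equal to the identity near $\partial\X$, for which the following holds with some $r_1>0$ and $T_0$. If $T\ge T_0$, $\delta\in(0,\frac12)$ and
\[
N<\tfrac12\,T^{-b}e^{\gamma_*T}\log\frac1{2\delta},
\]
then every measurable estimator based on $Y_1,\dots,Y_N$ has Hausdorff error greater than $r_1$, with probability greater than $\delta$, on one of the $M+1$ deformed instances. Here $b$ is as in Theorem~\ref{thm:cloud}.
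\end{theorem}
\begin{proof}See Appendix~\ref{app:end}.\end{proof}

\begin{remark}[Scope of the lower bound]
There are no repellers when $\operatorname{div}F<0$ on $\X$. Some hypothesis of this kind is needed. For $\dot x=x-x^3$ and $S_0=[-\frac12,\frac12]$ one has $\gamma_*=1$, yet the convex hull of a bounded number of endpoints is accurate.

If $S_0$ is disjoint from the closure of $\bigcup_{i\in I}W^u(\Lambda_i)$, the $\psi_l$ can be taken to fix $S_0$ pointwise. The same proof then covers estimators that know $S_0$ and $P_0$ and observe the pairs $(X_l,Y_l)$.
\end{remark}

\subsection{Polynomial Sample Complexity from Trajectories}
Now record each sampled trajectory on $[0,H+1]$, and let
\[
Z:=\{\varphi_t(X_l):\ 1\le l\le N,\ 0\le t\le H\}.
\]
For $T\ge1$ put $k:=\lceil T\rceil$ and $\Delta:=T/k\in(\frac12,1]$. The point $\varphi_\Delta(z)$ is part of the data for every $z\in Z$. Given a tolerance $\eta>0$, define the \emph{splicing estimator} by
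\begin{equation}\label{eq:splice}
\begin{gathered}
Z_0:=\{X_1,\dots,X_N\},\qquad Z_{j+1}:=Z\cap\cB_\eta(\varphi_\Delta Z_j),\\
\widehat S_T^{\rm sp}:=Z_k .
\end{gathered}
\end{equation}
After each step, the estimator may jump to any nearby recorded point, whatever the time at which that point was recorded.

\begin{theorem}[Splicing upper bound]\label{thm:splice}
There is $b=b(F,\mu)$ with the following property. Let $T\ge1$, $r\in(0,1]$, $\delta\in(0,1)$,
\[
H\ge b\log\frac1\eta\qquad\text{and}\qquad N\ge\eta^{-b}\log\frac e\delta .
\]
Then $d_H(\widehat S_T^{\rm sp},S_T)\le r$ with probability at least $1-\delta$ in each of the following cases.
\begin{enumerate}
\item \emph{Every instance:} $\eta\le c_r/T$.
\item \emph{No accessible set of periodic type:} $\eta\le c_r$. In this case one event of probability at least $1-\delta$ serves all $T\ge1$.
\item \emph{Almost every member $S_0=S^\tau$ of an expanding family:} $\eta\le c\,(r/T)^{n+3}$.
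\end{enumerate}
Here $c_r>0$ depends only on the instance and on $r$, and $c>0$ only on the instance.
\end{theorem}
\begin{proof}See Appendix~\ref{app:splice}.\end{proof}

A rare endpoint is rare because of a long wait near a nonattracting basic set. Splicing assembles that wait from short visits, which are common. Theorem~\ref{thm:splice} applies to each of the finitely many instances of Theorem~\ref{thm:lower}, so the gap in Table~\ref{tab} separates the two observation models on the same problems.

\begin{table}[t]
\centering
\caption{Growth of the sample complexity in $T$ at fixed small $r$.}\label{tab}
\begin{tabular}{@{}ll@{}}
\toprule
Data and estimator & Samples\\
\midrule
Endpoints, worst case over a class \cite{liu} & $e^{n\mu T}\,T^{O(1)}$\\
Endpoint cloud, $S_0$ inside the basins & $O(1)$\\
Endpoint cloud, otherwise & $e^{\gamma_*T}\,T^{-O(1)}$\\
Any endpoint estimator, no accessible repeller & at least $e^{\gamma_*T}\,T^{-O(1)}$\\
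Splicing & at most $T^{O(1)}$\\
Splicing, no accessible set of periodic type & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}
\subsection{A Bistable Oscillator}
Consider $\dot q=v$, $\dot v=-v+q-q^3$. The function $\frac12v^2+\frac12qv-\frac14q^2+\frac14q^4$ has derivative $\frac12(q^2-q^4-v^2)$ along solutions, so a large sublevel set serves as $\X$. The mechanical energy decreases strictly along nonconstant solutions. Hence the basic sets are two sinks and one saddle, there is no saddle connection, and Assumption~\ref{ass:F} holds.

If $\X$ contains a point with $|q|=2$ in its interior, the symmetric part of $DF$ at that point forces $n\mu\ge\sqrt{101}-1>9$. The true exponent is $0$ if $S_0$ misses the stable manifold of the saddle, and $(\sqrt5-1)/2\approx0.618$ if $\inte S_0$ meets it. Since $\operatorname{div}F=-1$, the latter rate is necessary for all endpoint estimators. Splicing handles every horizon with one finite data set.

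\subsection{A Larger Initial Set Can Be Cheaper}
For $0<\alpha<1$ consider, on a large disk,
\[
\dot x_1=\alpha(x_1-x_1^3),\qquad\dot x_2=(\alpha+x_1^2)(x_2-x_2^3).
\]
The source at the origin has escape rate $2\alpha$ and is upstream of all eight other equilibria. The saddles $(\pm1,0)$ have rate $1+\alpha$, and the saddles $(0,\pm1)$ have rate $\alpha$. By \eqref{eq:maxmin}, a small disk around $(1,0)$ has $\gamma_*=1+\alpha$. The disk $\cB_2(0)$, which contains it, has $\gamma_*=2\alpha$, because its trajectories can wait at the weak source. No quantity that is monotone in $S_0$, such as a supremum of expansion rates, can equal the horizon exponent.

\subsection{The Effect of Chaos}
If $S_0$ lies in the basin of a chaotic hyperbolic attractor, the cost is bounded in $T$, although trajectories separate exponentially. Entropy also lowers the cost of a basin boundary. Suppose that a basic set is the suspension, with constant return time $p$, of a horseshoe with $k$ branches and one unstable direction stretched by the factor $\xi>k$. Then \eqref{eq:escape} gives the escape rate $(\log\xi-\log k)/p$. A single periodic orbit with the same stretching has rate $(\log\xi)/p$.

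\section{Conclusions and Open Problems}
For structurally stable systems, the horizon dependence of endpoint sampling is governed by escape rates from basin boundaries. The exponential cost is real for endpoints, and it disappears when the intermediate states of the same simulations are used.

The results have limits. The constants depend on the instance and are not explicit. The exponent $b$ of Theorem~\ref{thm:splice} grows with $n$, so the curse of dimensionality remains, and its optimal value is unknown. When a repeller is accessible, we have the exponent of the cloud but not that of the best endpoint estimator. Finally, structural stability is not $C^1$ dense for $n\ge3$, and it excludes conservative systems and the Lorenz attractor. Whether polynomially many trajectories suffice for generic systems outside this class is open.

\appendices
\section{Proofs}
\subsection{Hyperbolic Estimates}\label{app:hyp}
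In coordinates in which $\X$ is a ball, interpolate $F$ with $-x$ outside $\X$, keeping the radial component negative. This extends $F$ to the sphere $\mR^n\cup\{\infty\}$. The only new nonwandering point is a hyperbolic source at $\infty$, so Axiom A and strong transversality persist. We give the sphere a metric that is Euclidean near $\X$, and use four published results. Write
\[
\Bow_t(z,\eps):=\{x:\ \|\varphi_sx-\varphi_sz\|\le\eps\ \text{ for }0\le s\le t\}.
\]
A set is $(t,\eps)$-\emph{separated} if none of its points lies in this ball around another of its points.

\emph{(H1) Invariant manifolds} \cite{smale,fh}; see also \cite[Sec.~2]{meddane}. The local manifolds $W^{ss}_\eps(z)$ and $W^{uu}_\eps(z)$ of intrinsic radius $\eps$ depend continuously on $z\in\Lambda_i$ in the $C^1$ topology. So do the local pieces of $W^{cs}(z):=\bigcup_t\varphi_tW^{ss}(z)$. Transversality means that $T_wW^{uu}(z)+T_wW^{cs}(z')=\mR^n$ at each common point $w$. Moreover, $\overline{W^u(\Lambda_j)}=\bigcup_{i:\,j\succeq i}W^u(\Lambda_i)$.

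\emph{(H2) Gibbs property} \cite{br,fh}; see also \cite[(1.5)]{climenhaga}. Let $\nu_i$ be the minimizer in \eqref{eq:escape}. For every small $\eps>0$ there is $C$ such that, for $z\in\Lambda_i$ and $t\ge0$,
\[
C^{-1}\le\nu_i(\Bow_t(z,\eps))\,J_t(z)\,e^{-\gamma_it}\le C .
\]

\emph{(H3) Mixing} \cite{br,fh}. The measure $\nu_i$ has full support. It is mixing if $\Lambda_i$ is not of periodic type. Otherwise it is the suspension, with constant roof $p_i$, of a mixing measure on a level set of $\theta_i$. Consequently, if $A,B$ are neighborhoods in $\Lambda_i$ of two points with equal phases, then $\liminf_{k\to\infty}\nu_i(A\cap\varphi_{-kp_i}B)>0$. For equilibria, (H2) and (H3) are immediate.

\emph{(H4) Lipschitz shadowing} \cite{pilyugin,ppt}. There are $d_0,C>0$ such that the following holds for $d\le d_0$. Let $g$ satisfy $\operatorname{dist}(g(t+s),\varphi_sg(t))\le d$ for all $t\in\mR$ and $s\in[0,1]$. Then there are a point $x$ and an increasing homeomorphism $\alpha$ of $\mR$ such that, for all $t$,
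\[
\operatorname{dist}(\varphi_{\alpha(t)}x,g(t))\le Cd,\qquad|\alpha(t)-t|\le Cd|t|.
\]
We apply (H4) to concatenations of orbit segments whose jumps are small and separated in time by a fixed amount. We call this \emph{gluing}.

The next two lemmas are standard. We include proofs because we need them without time changes.

\begin{lemma}[Tracking]\label{lem:track}
There are $a,\eps_0,C>0$ such that the following hold for $0\le t\le\infty$, and likewise for the reversed flow.

(i) Let $z\in\Lambda_i$ and $\eps\le\eps_0$. Let $\beta$ be continuous and increasing with $\beta(0)=0$, and suppose that $\|\varphi_sx-\varphi_{\beta(s)}z\|\le\eps$ on $[0,t]$. Then, for some $|\sigma|\le C\eps$ and all $s\in[0,t]$,
\[
\|\varphi_sx-\varphi_{s+\sigma}z\|\le C\eps\,(e^{-as}+e^{-a(t-s)}).
\]

(ii) For every $\eps>0$ there is a neighborhood of $\Lambda_i$ in which every orbit segment satisfies the closeness hypothesis of (i) for some $z$ and $\beta$.
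\end{lemma}
\begin{proof}
(i) Suppose first that $\Lambda_i$ is not an equilibrium. For $0\le j\le k:=\lfloor\beta(t)\rfloor$, the orbit of $x$ crosses the hyperplane through $\varphi_jz$ normal to $F$ at a time $t_j$ near $\beta^{-1}(j)$. The displacements $v_j:=\varphi_{t_j}x-\varphi_jz$ have norm at most $C\eps$ and satisfy
\[
v_{j+1}=A_jv_j+O(\|v_j\|^2),\qquad t_{j+1}-t_j=1+O(\|v_j\|).
\]
The linear Poincar\'e maps $A_j$ have a uniform exponential dichotomy, with some rate $2a$. Solving forward in the stable part and backward in the unstable part gives
\[
\|v_j\|\le C\eps\Bigl(e^{-2aj}+e^{-2a(k-j)}+\sum_le^{-2a|j-l|}\|v_l\|\Bigr).
\]
For small $\eps_0$, iterating this inequality yields $\|v_j\|\le C\eps(e^{-aj}+e^{-a(k-j)})$. Let $\sigma$ be the value of $j-t_j$ at $j=\lfloor k/2\rfloor$, or its limit if $k=\infty$. Summing increments gives $|\sigma|\le C\eps$ and bounds $|t_j+\sigma-j|$ in the same way as $\|v_j\|$. This proves the claim. At an equilibrium, use $t_j=j$ and $\sigma=0$.

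(ii) Replace each $\varphi_jx$ by a nearest point of $\Lambda_i$, continue at both ends by orbits in $\Lambda_i$, and glue. The resulting orbit stays near $\Lambda_i$ for all time, so it lies in $\Lambda_i$.
\end{proof}

Extend $E^u$ and $E^{cs}$ continuously to disjoint compact neighborhoods $V_i\subset\X$ of the $\Lambda_i$, and define the cones
\[
\cC_x:=\{v^u+v^{cs}\in E^u_x\oplus E^{cs}_x:\ \|v^{cs}\|\le\|v^u\|\}.
\]
Lemmas~\ref{lem:mass} and~\ref{lem:leak} do not depend on the unit of time. In proving them we take the unit large, put $f:=\varphi_1$, and then take $V_i$ and $\eps>0$ small. Hyperbolicity gives the following whenever $x,fx\in V_i$. The map $Df(x)$ sends $\cC_x$ strictly inside $\cC_{fx}$, at least doubles the length of its vectors, and at least halves the distance between $u_i$-planes in the cone. Moreover, by Taylor's formula,
\begin{equation}\label{eq:chord}
y-x\in\cC_x,\ \ \|y-x\|\le2\eps\ \Longrightarrow\ fy-fx\in\cC_{fx}.
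\end{equation}
Since $E^u$ dominates $E^{cs}$, any plane complementary to $T_wW^{cs}(z)$, at a point $w\in W^{cs}(z)$, is eventually carried strictly inside the cones.

Fix such an $\eps$, small enough for (H2) at radius $2\eps$. By Lemma~\ref{lem:track}, we can fix open sets $U_i\supset\Lambda_i$ with $\overline{U_i}\subset\inte V_i$ such that $\varphi_{[0,t]}x\subset\overline{U_i}$ implies, for some $z\in\Lambda_i$,
\begin{equation}\label{eq:stay}
\|\varphi_sx-\varphi_sz\|\le\tfrac\eps4\,(e^{-as}+e^{-a(t-s)}),\quad0\le s\le t,
\end{equation}
and likewise in reversed time. An interval of time spent in $U_i$ is a \emph{stay} in $U_i$.

\begin{lemma}[Distortion]\label{lem:dist}
If $z\in\Lambda_i$, $x\in\Bow_t(z,\eps)$ and $E\subset\cC_x$ is a $u_i$-plane, then $C^{-1}J_t(z)\le|\det(D\varphi_t(x)|_E)|\le CJ_t(z)$.
\end{lemma}
\begin{proof}
We may assume that $t$ is an integer. Replace $z$ by the point $\varphi_\sigma z$ of Lemma~\ref{lem:track}(i), which changes $J_t(z)$ by a bounded factor. The distances $d_j:=\|f^jx-f^jz\|$, $j\le t$, then have bounded sum. Write $Df^j(x)E$ as the graph of a linear map $L_j:E^u_{f^jz}\to E^{cs}_{f^jz}$. Since $Df$ is Lipschitz, $\|L_{j+1}\|\le\frac12\|L_j\|+Cd_j$, so $\sum_j\|L_j\|\le C$. The logarithms of the two one-step Jacobians differ by at most $C(\|L_j\|+d_j)$. Summing over $j$ proves the claim.
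\end{proof}

\subsection{Lower Bound on the Mass}\label{app:mass}
\begin{lemma}[Passage through a basic set]\label{lem:pass}
Let $x\in W^s(\Lambda_i)$ and $y\in W^u(\Lambda_i)$ satisfy $\theta_i^s(x)=\theta_i^u(y)$, and let $O$ be a neighborhood of $y$. Let $D$ be a $C^1$ disk of dimension $u_i$ centered at $x$ and transverse there to the manifold $W^{cs}$ through $x$. Then there are $c>0$ and $k_0$ such that
\[
\cH^{u_i}(D'\cap\varphi_{-t}O)\ge c\,e^{-\gamma_it}
\]
for all $t=kp_i$ with integer $k\ge k_0$ and all disks $D'$ sufficiently $C^1$-close to $D$.
\end{lemma}
\begin{proof}
Fix $\eps'$ much smaller than $\eps$. Flow $x$ and $D$ forward, and $y$ and $O$ backward, by a large fixed multiple of $p_i$, and shrink $D$. We may then assume that $x\in W^{ss}_{\eps'}(x_*)$ and $y\in W^{uu}_{\eps'}(y_*)$, where $x_*,y_*\in\Lambda_i$ have equal phases, and that the disks $D'$ are tangent to the cones.

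Let $\zeta>0$ be small. By (H1) and transversality, there is a neighborhood $A$ of $x_*$ in $\Lambda_i$ with the following property. For $z\in A$ and $D'$ close to $D$, there is a point
\[
w\in D'\cap W^{ss}_{2\eps'}(\varphi_\sigma z),\qquad|\sigma|\le\zeta,
\]
whose distance from the edge of $D'$ is bounded below. By expansion in the cones, for large $t$ the set $\varphi_tD'$ contains a disk $D_t$ of intrinsic radius $2\eps'$ about $\varphi_tw$, and $\varphi_{-t}D_t\subset\Bow_t(z,\eps)$.

As $t\to\infty$, the distance from $D_t$ to $W^{uu}_{2\eps'}(\varphi_{t+\sigma}z)$ tends to zero, uniformly in $z$ and $D'$. This is the inclination lemma. Indeed, the tangent planes converge by contraction in the cones, and any limit disk passes through a point of $\Lambda_i$ and shrinks exponentially in backward time.

Hence, if $\zeta$ is small and $\varphi_tz$ lies in a small neighborhood $B$ of $y_*$, then $D_t$ passes close to $y$ and $\cH^{u_i}(D_t\cap O)\ge c$. For such $z$, Lemma~\ref{lem:dist} and (H2) give
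\begin{align*}
\cH^{u_i}\bigl(D'\cap\Bow_t(z,\eps)\cap\varphi_{-t}O\bigr)&\ge c/J_t(z)\\
&\ge c\,e^{-\gamma_it}\nu_i(\Bow_t(z,2\eps)).
\end{align*}
Sum over a maximal $(t,2\eps)$-separated subset of $A\cap\varphi_{-t}B$. Its balls of radius $\eps$ are disjoint, and its balls of radius $2\eps$ cover $A\cap\varphi_{-t}B$. The sum is therefore at least $c\,e^{-\gamma_it}\nu_i(A\cap\varphi_{-t}B)$, and (H3) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $r':=\frac12e^{-\mu p_i}r$ and take a finite $r'$-net in $\Gamma_i$. For each net point $y'$ there is $x\in\inte S_0\cap W^s(\Lambda_i)$ with $\theta_i^s(x)=\theta_i^u(y')$. Apply Lemma~\ref{lem:pass} to a flat disk in $\inte S_0$ centered at $x$ and to its small translates. Fubini's theorem and the lower density bound give $P_{kp_i}(\cB_{r'}(y'))\ge c\,e^{-\gamma_ikp_i}$ for large $k$.

Write $T=kp_i+\beta$ with $0\le\beta<p_i$. Any $y\in\varphi_T\Gamma_i=\varphi_\beta\Gamma_i$ satisfies $\varphi_\beta(\cB_{r'}(y')\cap\X)\subseteq\cB_r(y)$ for some net point $y'$. The claim follows.
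\end{proof}

\subsection{Upper Bound on the Mass}\label{app:leak}
A trajectory may visit several basic sets. We show that the probabilities of its successive stays multiply. Transversality enters here.

An \emph{$i$-plaque} is a Borel set $D\subset V_i$ of diameter at most $2\eps$ such that $y-x\in\cC_x$ for all $x,y\in D$. It lies in a uniformly Lipschitz graph over a $u_i$-plane. Thus $\cH^{u_i}(D)\le C$, and its approximate tangent planes lie in the cones almost everywhere. For Borel $g\ge0$ put
\[
\|g\|_i:=\sup_{D\text{ an $i$-plaque}}\int_Dg\,d\cH^{u_i}.
\]
Cover $U_i$ by finitely many small balls and slice each into parallel flat plaques. Together with the bound on $\cH^{u_i}(D)$, this gives
\begin{equation}\label{eq:ends}
\int_{U_i}g\,dx\le C\|g\|_i,\qquad\|1\|_i\le C .
\end{equation}
Let $A_{i,k}:=\{x:\varphi_{[0,k]}x\subset U_i\}$ for integers $k\ge0$.

\begin{lemma}[One stay]\label{lem:one}
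$\|1_{A_{i,k}}\cdot g\circ f^k\|_i\le Ce^{-\gamma_ik}\|g\|_i$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be a maximal $(k,\eps/2)$-separated subset of $\Lambda_i$. By \eqref{eq:stay}, the balls $\Bow_k(z,\eps)$, $z\in\Sigma$, cover $A_{i,k}$. The balls $\Bow_k(z,\eps/4)$ are disjoint, so (H2) gives $\sum_{z\in\Sigma}J_k(z)^{-1}\le Ce^{-\gamma_ik}$.

If $D$ is a plaque, so is $f^k(D\cap\Bow_k(z,\eps))$, by \eqref{eq:chord}. The area formula and Lemma~\ref{lem:dist} bound the integral of $g\circ f^k$ over $D\cap\Bow_k(z,\eps)$ by $CJ_k(z)^{-1}\|g\|_i$. Now sum over $z$.
\end{proof}

\begin{lemma}[One transition]\label{lem:trans}
For every integer $q\ge0$ and every sufficiently large integer $\ell$ there is $C=C(q,\ell)$ such that, for all $i,j$ and $G:=A_{i,\ell}\cap f^{-(\ell+q)}A_{j,\ell}$,
\[
\|1_G\cdot g\circ f^{2\ell+q}\|_i\le C\|g\|_j .
\]
\end{lemma}
\begin{proof}
The set $f^\ell G$ lies in the compact set
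\[
Q_\ell:=\{w:\ \varphi_{[-\ell,0]}w\subset\overline{U_i},\ \ \varphi_{[q,q+\ell]}w\subset\overline{U_j}\}.
\]
These sets decrease to a compact set $Q\subset W^u(\Lambda_i)\cap W^s(\Lambda_j)$. If $Q$ is empty, so is $G$ for large $\ell$.

Fix $w\in Q$. Let $E^-$ and $E^+$ be the tangent spaces at $w$ of the manifolds $W^{uu}$ and $W^{cs}$ through $w$. By (H1), $E^-$ contains a complement $W$ of $E^+$, of dimension $u_j$. Let $\pi$ be the orthogonal projection onto $E^-\cap W^\perp$. We make three choices.

First choose $k^+$ so that $Df^{q+k^+}(w)W$ lies strictly inside the cone. Since $E^-\cap\ker\pi=W$, we can next choose $\vartheta\in(0,\pi/4)$ so that the same map sends strictly inside the cone every nonzero vector of $\ker\pi$ at angle at most $\vartheta$ from $E^-$. Finally choose $k^-$ so that $Df^{k^-}\cC_{f^{-k^-}w}$ lies within angle $\vartheta/2$ of $E^-$. This is possible because $Df^{-k}E^-$ lies in the cone for large $k$, and planes in the cone are contracted together.

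By continuity of $Df$ and of the cones, $w$ has an open neighborhood $O_w$ with the following two properties for distinct $x,y\in O_w$.
\begin{enumerate}
\item[(a)] If $f^{-k^-}y-f^{-k^-}x\in\cC_{f^{-k^-}x}$, then $y-x$ is within angle $\vartheta$ of $E^-$.
\item[(b)] If in addition $\pi x=\pi y$, then $f^{q+k^+}y-f^{q+k^+}x\in\cC_{f^{q+k^+}x}$.
\end{enumerate}
Cover $Q$ by finitely many $O_w$. Take $\ell$ larger than all their $k^\pm$, and so large that they cover $Q_\ell$. Split $G$ into finitely many Borel pieces such that $f^\ell$ maps each piece into one $O_w$, and its images under $f^0,\dots,f^{2\ell+q}$ have diameter at most $2\eps$.

Let $D$ be an $i$-plaque inside one piece. By \eqref{eq:chord} and (a), $f^\ell D$ is a $1$-Lipschitz graph over a bounded subset of $E^-$. By (b) and \eqref{eq:chord}, $f^{q+\ell}$ maps each fiber of $\pi$ in this graph to a $j$-plaque. The maps $f^\ell$ and $f^{q+\ell}$ are bi-Lipschitz on $\X$. Fubini's theorem on $E^-=W\oplus(E^-\cap W^\perp)$ therefore gives $\int_Dg\circ f^{2\ell+q}\,d\cH^{u_i}\le C\|g\|_j$. Summing over the pieces proves the lemma.
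\end{proof}

The compact set $\X\setminus\bigcup_iA_{i,1}$ consists of wandering points. It is thus covered by finitely many open sets, each of which any orbit visits only during a time window of bounded length. Hence there is $m_0$ such that, along any forward orbit in $\X$, all but at most $m_0$ of the intervals $[k,k+1]$, $k\in\mathbb N$, are stays. In particular,
\begin{equation}\label{eq:long}
\begin{gathered}
\text{an orbit segment of large length $L$}\\
\text{contains a stay of length at least $cL$.}
\end{gathered}
\end{equation}

\begin{lemma}[Occupation bound]\label{lem:occ}
There is $C=C(F)$ such that the following holds for $s>0$, $L\ge1$ and $T\ge2$. The set of $x\in\X$ whose orbit on $[0,T]$ has no stay of length $L$ in any $U_i$ with $\gamma_i<s$ has measure at most $CT^Ce^{-s(T-CL)}$.
\end{lemma}
\begin{proof}
The unit intervals $[k,k+1]\subset[0,T]$ that are stays form at most $m_0+1$ maximal runs, each in a single $U_i$. To apply Lemma~\ref{lem:trans}, we need runs that are long compared with the gaps between them.

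Put $L_1:=1$. Given $L_k$, let $q_k:=(m_0+1)(L_k+1)$. Choose $\ell_k\ge1$ for which Lemma~\ref{lem:trans} holds for all $q\le q_k$, and let $L_{k+1}:=L_k+2\ell_k$. For each orbit there is $k\le m_0+2$ such that no run has length in $[L_k,L_{k+1})$. Call the runs of length at least $L_{k+1}$ \emph{long}. At most $q_k$ unit intervals lie outside them.

The \emph{record} of the orbit consists of $k$, the long runs $[a_1,b_1],\dots,[a_p,b_p]$ and their labels $i_1,\dots,i_p$. There are at most $CT^{2m_0+2}$ records. If $p=0$, then $T\le C$ and there is nothing to prove.

Fix a record with $p\ge1$. Change variables by $f^{a_1}$, at a bounded cost since $a_1\le q_k$, and use the first bound in \eqref{eq:ends}. Apply Lemma~\ref{lem:trans} on each interval $[b_l-\ell_k,a_{l+1}+\ell_k]$, and Lemma~\ref{lem:one} on what remains of each long run. Finish with the second bound in \eqref{eq:ends}. The points with this record thus have measure at most
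\[
C\exp\Bigl(-\sum_l\gamma_{i_l}(b_l-a_l)\Bigr).
\]
For the points in the statement, the long runs with $\gamma_{i_l}\ge s$ have total length at least $T-CL$. Summing over their records proves the lemma.
\end{proof}

\begin{lemma}[A logarithmic stay locates the endpoint]\label{lem:glue}
For every $r>0$ there is $\eps_r>0$ such that the following holds for all large $T$. If $x\in\cB_{\eps_r}(S_0)$ has a stay of length $(4/a)\log T$ in $U_i$ during $[0,T]$, then $i\in I$ and $d(\varphi_Tx,\varphi_T\Gamma_i)\le r$.
\end{lemma}
\begin{proof}
Let $t_*$ be the midpoint of the stay. By \eqref{eq:stay}, $\|\varphi_{t_*}x-z\|\le T^{-2}$ for some $z\in\Lambda_i$.

Glue the orbit of $x$ before time $t_*$ to the forward orbit of $z$. By (H4) we obtain a point $x'$ with $\|x'-x\|\le CT^{-2}$. From a time $t_*+O(1/T)$ onward, its orbit follows that of $z$ within $CT^{-2}$, up to a time change. Lemma~\ref{lem:track}(i) with $t=\infty$ gives $x'\in W^s(\Lambda_i)$ and
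\[
\theta_i^s(x')=\theta_i(z)-t_*+O(1/T).
\]
Now glue the backward orbit of $z$ to the orbit of $x$ after time $t_*$. In the same way we obtain $y'\in W^u(\Lambda_i)$ with $\|y'-\varphi_Tx\|\le CT^{-2}$ and
\[
\theta_i^u(y')=\theta_i(z)+T-t_*+O(1/T).
\]
For large $T$, the set $\Theta_i(\cB_{2\eps_r}(S_0))$ is therefore nonempty, and $\theta_i^u(y')-T$ lies within $O(1/T)$ of it.

By \eqref{eq:gp} and compactness, for small $\eps_r$ this set is empty if $i\notin I$, and lies in any prescribed neighborhood of $\overline{\Theta_i(\inte S_0)}$ if $i\in I$. Hence $i\in I$, and moving $y'$ along its orbit for a suitably short time puts it in $\varphi_T\Gamma_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
Part (i) follows from \eqref{eq:long} and Lemma~\ref{lem:glue}. For (ii), let $x\in S_0$ satisfy $d(\varphi_Tx,\varphi_T\Gamma_{<s})>r$. By Lemma~\ref{lem:glue}, $x$ belongs to the set of Lemma~\ref{lem:occ} with $L=(4/a)\log T$. Since the density of $P_0$ is bounded, this set has probability at most $T^be^{-sT}$ for large $T$.
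\end{proof}

\subsection{Endpoint Bounds and the Exponent}\label{app:end}
\begin{proof}[Proof of Theorem~\ref{thm:cloud}]
\emph{Upper bound.} By \eqref{eq:limit} and \eqref{eq:gstar}, for large $T$ every $y\in S_T$ is within $r/4$ of a point of $\varphi_T\Gamma_{\le\gamma_*}$. Lemma~\ref{lem:mass} gives $P_T(\cB_{r/2}(y))\ge c\,e^{-\gamma_*T}$. For bounded $T$, the same inequality follows from standardness and the Lipschitz bound on $\varphi_T$. The set $S_T\subset\X$ has an $r/2$-net whose size is bounded independently of $T$. If every ball of this net contains an endpoint, the error is at most $r$. Some ball is empty with probability at most $C\exp(-cNe^{-\gamma_*T})$, which proves \eqref{eq:up}.

\emph{Lower bound.} We first find $r_0>0$ and, for every large $T$, a point $y_T\in\varphi_T\Gamma$ with
\begin{equation}\label{eq:gap}
d(y_T,\varphi_T\Gamma_{<\gamma_*})\ge4r_0 .
\end{equation}
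By minimality in \eqref{eq:gstar}, some point of $\Gamma$ is at a distance $g>0$ from $\Gamma_{<\gamma_*}$. Linear flows on tori are uniformly recurrent. So for each $\zeta>0$ there is $L$ such that every interval of length $L$ contains a time $t$ within $\zeta$ of a multiple of every $p_i$. At such a time $d_H(\varphi_t\Gamma_i,\Gamma_i)\le C\zeta$ for all $i\in I$. For small $\zeta$, some point of $\varphi_t\Gamma$ is then at distance at least $g/2$ from $\varphi_t\Gamma_{<\gamma_*}$. The maps $\varphi_\beta$, $0\le\beta\le L$, are uniformly bi-Lipschitz on $\X$, and \eqref{eq:gap} follows.

Lemma~\ref{lem:leak}(ii) now gives $P_T(\cB_{2r_0}(y_T))\le T^be^{-\gamma_*T}\le\frac12$ for large $T$. Thus
\begin{equation}\label{eq:miss}
\mathbb P\bigl(\text{no }Y_l\text{ lies in }\cB_{2r_0}(y_T)\bigr)\ge\exp(-2NT^be^{-\gamma_*T}).
\end{equation}
By \eqref{eq:limit}, $S_T$ has a point within $r_0$ of $y_T$. On the event in \eqref{eq:miss}, the error therefore exceeds $r_0$. This proves \eqref{eq:low}.
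\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stair}]
Choose $s'<s<s''$ with no $\gamma_i$ in $[s',s'']$, and fix $r>0$. By Lemma~\ref{lem:leak}(ii), some endpoint lies outside $\cB_r(\varphi_T\Gamma_{\le s})$ with probability at most $NT^be^{-s''T}\to0$. By Lemma~\ref{lem:mass}, some ball of an $r/2$-net of $\varphi_T\Gamma_{\le s}$ of bounded size is empty with probability at most $C\exp(-cNe^{-s'T})\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\cW$ be the closure of $\bigcup_{i\in I}W^u(\Lambda_i)$, a compact subset of $\inte\X$. The unstable sets of the repellers, including the source at $\infty$, are the basins of the reversed flow. Their union is open and has full measure, and by hypothesis it misses $\cW$. Hence $\cW$ has empty interior. Also $n\ge2$, because on a line every basic set is an attractor or a repeller.

For each $y\in\cW$ we can therefore find a volume-preserving diffeomorphism $\psi_y$, as close to the identity as required and supported in $\cB_{r_0}(y)\cap\inte\X$, with $\psi_y(y)\notin\cW$. It suffices to use the time-one map of a small, compactly supported, divergence-free field that is constant near $y$. Choose an open neighborhood $O_y\subset\cB_{r_0}(y)$ of $y$ such that $\psi_y(O_y)$ is at positive distance from $\cW$. Finitely many of these neighborhoods, $O_1,\dots,O_M$, cover $\cW$. Let $\psi_1,\dots,\psi_M$ be the corresponding maps, and let $4r_1$ be the least of the corresponding distances.

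For large $T$, take $y_T$ from \eqref{eq:gap} and an index $j$ with $y_T\in O_j$. Then $\psi_j$ is the identity outside $\cB_{2r_0}(y_T)$. By \eqref{eq:limit}, $S_T\subset\cB_{r_1}(\cW)$, while $\psi_j(S_T)$ has a point at distance less than $r_1$ from $\psi_j(y_T)$. Hence $d_H(S_T,\psi_jS_T)>2r_1$.

The deformed instance has reachable set $\psi_jS_T$, and its endpoints can be realized as $\psi_j(Y_1),\dots,\psi_j(Y_N)$. By \eqref{eq:miss} and the bound on $N$, these equal $Y_1,\dots,Y_N$ with probability greater than $2\delta$. On that event the estimator returns the same set for both instances, and this set is more than $r_1$ away from one of the two targets. One of the two failure probabilities thus exceeds $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:formula}]
Note that $\Gamma_i$ meets $\Lambda_i$ for every $i\in I$, since $\theta_i$ is onto.

(i) If $S_0$ lies in the basins, only attractors are accessible, so $\gamma_*=0$. Otherwise $S_0$ meets $W^s(\Lambda_i)$ for some $\Lambda_i$ that is not an attractor, and $i\in I$ by \eqref{eq:gp}. An attractor equals its own unstable set. Thus $\overline{\Gamma_{\le0}}$ misses $\Lambda_i$, and $\gamma_*>0$.

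(ii) Let $s$ be the right side of \eqref{eq:maxmin}, attained at $i$. No $j\in I$ with $\gamma_j<s$ satisfies $j\succeq i$. By (H1), $\overline{\Gamma_{<s}}$ misses $\Lambda_i$, so $\gamma_*\ge s$.

For the reverse inequality, it suffices to prove that $W^u(\Lambda_i)\subseteq\overline{\Gamma_j}$ for distinct $i,j\in I$ with $j\succeq i$. By the hypothesis, and by choosing the arbitrary periods suitably, we may assume that $p_i/p_j$ is irrational. Take $w\in W^u(\Lambda_j)\cap W^s(\Lambda_i)$ and move it along its orbit until $w\in\Gamma_j$. The manifold $W^{uu}$ through $w$ lies in $\Gamma_j$. By (H1), it contains a disk to which Lemma~\ref{lem:pass} applies. Hence $d(y,\varphi_{kp_i}\Gamma_j)\to0$ as $k\to\infty$, for every $y\in W^u(\Lambda_i)$ with $\theta_i^u(y)=\theta_i^s(w)$.

Given $\beta\in\mR$, let $k\to\infty$ along a sequence with $kp_i+\beta\to0$ modulo $p_j$. This gives $\varphi_\beta y\in\overline{\Gamma_j}$. Every point of $W^u(\Lambda_i)$ is of the form $\varphi_\beta y$, so the inclusion follows.
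\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gp}]
Fix a countable base for each $\mG_i$. If \eqref{eq:gp} fails for $S^\tau$ and $i$, then some member $O$ of the base misses $\Theta_i(\inte S^\tau)$ but meets $\Theta_i(\cB_\zeta(S^\tau))$ for every $\zeta>0$. Therefore $\tau=\inf\{\tau':\Theta_i(S^{\tau'})\cap O\ne\varnothing\}$. There are only countably many pairs $(i,O)$.
\end{proof}

\subsection{The Splicing Estimator}\label{app:splice}
The main step is that any state that is ever reached is approximately reached in logarithmic time. Let $\mathcal T:=\bigcup_{t\ge0}S_t$.

\begin{lemma}[Logarithmic shortcuts]\label{lem:short}
There is $b_1=b_1(F)$ such that, for all small $\eta>0$, every $y\in\mathcal T$ is within $\eta$ of $S_t$ for some $t\le b_1\log(1/\eta)$.
\end{lemma}
\begin{proof}
\emph{Entering a basic set.} We claim that there are $\zeta,t_1>0$ with the following property. For every $i\in I$ and $z\in\Lambda_i$ there are $x_1$ and $t'\in[0,t_1]$ such that
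\begin{equation}\label{eq:entry}
\cB_\zeta(x_1)\subset S_0,\quad\|\varphi_{t'+s}x_1-\varphi_sz\|\le Ce^{-as}\quad\forall s\ge0 .
\end{equation}
Choose $x_0\in W^s(\Lambda_i)$ with $\cB_{2\zeta}(x_0)\subset S_0$, and let $d$ be much smaller than $\zeta$ and $\eps_0$. The orbit of $x_0$ comes within $d$ of a point $z_0\in\Lambda_i$ whose forward orbit is dense. A finite piece $\varphi_{[1,t_2]}z_0$ is $d$-dense in $\Lambda_i$. With two jumps of size at most $d$, we can thus travel from $x_0$ to any $z\in\Lambda_i$ in bounded time, and then follow the orbit of $z$ forever. Gluing and Lemma~\ref{lem:track}(i) give \eqref{eq:entry}, with the shift $\sigma$ absorbed in $t'$.

\emph{Replacing the past.} Let $y=\varphi_tx$ with $x\in S_0$, and put $\tau:=(2/a)\log(1/\eta)$. By \eqref{eq:long}, every orbit segment of length $L:=C\tau$ contains a stay of length $2\tau$, where $C$ depends only on $F$. If $t\le L$, there is nothing to prove. Otherwise let $[t_*-\tau,t_*+\tau]\subset[t-L,t]$ be a stay in some $U_i$. By \eqref{eq:stay}, $\|\varphi_{t_*}x-\varphi_\tau z\|\le\eta^2$ for some $z\in\Lambda_i$.

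Gluing the orbit of $x$ to the forward orbit of $\varphi_\tau z$ shows that $W^s(\Lambda_i)$ comes within $C\eta^2$ of $S_0$. For small $\eta$, \eqref{eq:gp} then gives $i\in I$. Take $x_1$ and $t'$ from \eqref{eq:entry}, so that
\[
\|\varphi_{t'+\tau}x_1-\varphi_{t_*}x\|\le C\eta^2 .
\]
Glue the orbit of $x_1$ before time $t'+\tau$ to the orbit of $x$ after time $t_*$. The resulting orbit starts within $C\eta^2\le\zeta$ of $x_1$, hence in $S_0$. It passes within $C\eta^2\le\eta$ of $y$ by time $2(t_1+L)$, which is at most $3L$ for small $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:splice}]
In all three cases we may assume that $\eta$ is small. Put $\eta':=\eta/(1+e^\mu)$.

\emph{The data are dense.} Let $\mathcal E$ be the event that $Z$ is $\eta'$-dense in $\mathcal T$ and $Z_0$ is $\eta'$-dense in $S_0$. Take an $\eta'/3$-net of $\mathcal T$ with at most $C\eta^{-n}$ points. By Lemma~\ref{lem:short}, each net point is within $\eta'/3$ of some $\varphi_tx$ with $x\in S_0$ and $t\le b_1\log(3/\eta')$. We have $t\le H$ if $b\ge2b_1$. A sample within $e^{-\mu t}\eta'/3$ of $x$ contributes a point of $Z$ within $2\eta'/3$ of the net point. By Assumption~\ref{ass:S}, each sample does so with probability at least $\eta^{b_2}$, where $b_2:=n(1+\mu b_1)+1$. The same argument, with $t=0$, applies to a net of $S_0$. If also $b\ge b_2+1$, then
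\[
\mathbb P(\mathcal E^c)\le C\eta^{-n}\exp(-N\eta^{b_2})\le\delta .
\]
The event $\mathcal E$ does not depend on $T$.

\emph{Nothing is missed.} Suppose that $\mathcal E$ holds, and let $x\in S_0$. Choose $z_0\in Z_0$ and $z_1,\dots,z_k\in Z$ with $\|z_j-\varphi_{j\Delta}x\|\le\eta'$. Then $\|z_{j+1}-\varphi_\Delta z_j\|\le\eta'+e^\mu\eta'=\eta$, so $z_j\in Z_j$ by induction. Hence $S_T\subseteq\cB_\eta(\widehat S_T^{\rm sp})$.

\emph{Nothing spurious is added.} By \eqref{eq:splice}, any $z\in\widehat S_T^{\rm sp}$ ends a chain of orbit segments of length $\Delta>\frac12$ that starts in $S_0$ and has jumps of size at most $\eta$. Gluing gives $x'$ and $T'$ with
\begin{equation}\label{eq:sound}
\begin{gathered}
x'\in\cB_{C\eta}(S_0),\qquad\|z-\varphi_{T'}x'\|\le C\eta,\\
|T'-T|\le C\eta T .
\end{gathered}
\end{equation}
In particular, $\|z-\varphi_Tx'\|\le C\eta T$. It remains to deduce that $d(z,S_T)\le r$.

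\emph{Case 1.} There is $\eps'_r>0$ such that
\begin{equation}\label{eq:robust}
\varphi_T(\cB_{\eps'_r}(S_0))\subseteq\cB_{r/2}(S_T)\qquad\forall T\ge0 .
\end{equation}
For large $T$ this follows from Lemma~\ref{lem:leak}(i) and \eqref{eq:limit}, and for bounded $T$ from the Lipschitz bound. It now suffices that $C\eta\le\eps'_r$ and $C\eta T\le r/2$.

\emph{Case 2.} Here $\varphi_t\Gamma=\Gamma$ for all $t$, and \eqref{eq:sound} gives $T'\ge T/2$ for small $\eta$. Let $T$ exceed a threshold that depends only on $r$ and the instance. By Lemma~\ref{lem:leak}(i), $\varphi_{T'}x'$ is within $r/4$ of $\Gamma$ when $\eta\le c_r$. By \eqref{eq:limit}, $\Gamma\subseteq\cB_{r/4}(S_T)$. Thus $d(z,S_T)\le C\eta+r/2\le r$. Horizons below the threshold are covered by Case~1, after decreasing $c_r$.

\emph{Case 3.} We need a quantitative form of \eqref{eq:robust}. For $j\ge1$, consider the times $t\in2^{-j}\mathbb Z\cap[0,2^j]$ and the dyadic cubes $Q$ of side $2^{-j}$ that meet $\X$. They define at most $C2^{j(n+2)}$ thresholds
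\[
\tau(t,Q):=\inf\{\tau':\ \varphi_t(S^{\tau'})\cap Q\ne\varnothing\}.
\]
Put $\omega_j:=2^{-j(n+3)}$. The parameters within $\omega_j$ of one of these thresholds have measure at most $C2^{-j}$. By the Borel--Cantelli lemma, for almost every $\tau$ there is $j_0$ such that, for all $j\ge j_0$, no threshold of level $j$ is within $\omega_j$ of $\tau$. For such $\tau$, $j$ and $t$, every cube met by $\varphi_t(S^{\tau+\omega_j})$ is also met by $\varphi_t(S^\tau)$. Since $F$ is bounded on $\X$, it follows that
\[
\varphi_T(\cB_{c\omega_j}(S^\tau))\subseteq\cB_{C_02^{-j}}(\varphi_TS^\tau)\qquad\forall T\le2^j,
\]
with a constant $C_0\ge1$. Take the least $j\ge j_0$ with $2^{-j}\le r/(2C_0T)$. Then $T\le2^j$, and the inclusion in \eqref{eq:robust} holds at this horizon with $\eps'_r$ replaced by $c\,(r/T)^{n+3}$. We conclude as in Case~1.
\end{proof}

\end{document}
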